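# A Short Proof of the Power Bound for an Adaptive Kernel Test of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the lower bound on the power of the NFSIC independence test of Jitkrittum, Szabó and Gretton. Completing a square bounds the test statistic from below by one scalar V-statistic, to which McDiarmid's inequality is applied once. The result is a bound with a single exponential term, which implies the original bound with the original constants. A sign condition that the original proof uses implicitly is made explicit, and an example shows that it cannot be omitted in general.

## 1 Introduction

We study the power of an independence test based on the Normalized Finite Set Independence Criterion (NFSIC). The test estimates the covariances of $J$ pairs of kernel features, and rejects when a normalized quadratic form $\hat\lambda_n$ in these estimates is large. It is due to Jitkrittum, Szabó and Gretton (2016), henceforth JSG. Their Theorem 7 bounds the power from below in terms of the population value $\lambda_n$ of the statistic, and is the basis for their adaptive choice of features.

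The proof in JSG follows the two-sample analysis of Jitkrittum et al. (2016), a scheme also used by Scetbon and Varoquaux (2019). It bounds $|\hat\lambda_n-\lambda_n|$ by perturbing a matrix inverse, and then controls the errors in a vector and in a covariance matrix separately. The matrix is the laborious part, because the features are centered at their sample means. The error in each entry is expanded into twelve terms, which are bounded using a product form of Hoeffding's inequality and recombined by union bounds. We know of no other proof of the theorem.

Our argument uses the fact that a lower bound on a quadratic form needs only one direction. We fix the population-optimal direction before seeing the sample. The signal, its estimated variance and the centering then all fit into one bounded V-statistic. No inverse is perturbed, no vector or matrix has to concentrate, and no union bound is taken.

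The ingredients are standard. The direction is that of Fisher's discriminant, which Kübler et al. (2022) use to construct kernel two-sample tests. Bounded differences and a count of repeated indices were applied to variance estimators for MMD by Liu et al. (2020), and for HSIC by Xu et al. (2024, Lemmas D.1 and D.2). Our contribution is the reduction of the whole power bound to one such application.

## 2 The Test Statistic and Its Power

We first write the statistic in a form suited to the proof, and then state the bounds. Result numbers in JSG refer to the arXiv version.

### 2.1 The Normalized Finite Set Independence Criterion

Let $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be an i.i.d. sample from $P_{xy}$, with $n\ge2$. Fix measurable kernels $k,l$ and test locations $V_J=\{(\mathbf v_j,\mathbf w_j)\}_{j=1}^J$. Define $\phi(\mathbf z,\mathbf z',\mathbf z'')\in\mathbb R^J$ by

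$$\phi_j(\mathbf z,\mathbf z',\mathbf z''):=\big(k(\mathbf x,\mathbf v_j)-k(\mathbf x',\mathbf v_j)\big)\big(l(\mathbf y,\mathbf w_j)-l(\mathbf y'',\mathbf w_j)\big).$$

Averaging over independent $\mathbf z',\mathbf z''\sim P_{xy}$ centers both factors. Set

$$\psi(\mathbf z):=\mathbb E_{\mathbf z',\mathbf z''}\,\phi(\mathbf z,\mathbf z',\mathbf z''),\qquad \mathbf u:=\mathbb E\,\psi(\mathbf z),\qquad \Sigma:=\operatorname{cov}[\psi(\mathbf z)].$$

Thus $u_j=\operatorname{cov}[k(\mathbf x,\mathbf v_j),l(\mathbf y,\mathbf w_j)]$.

**Estimators.** Centering at the sample means instead gives $\hat\psi_i:=n^{-2}\sum_{p,q=1}^n\phi(\mathbf z_i,\mathbf z_p,\mathbf z_q)$, and

$$\hat{\mathbf u}^b:=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad \hat{\mathbf u}:=\frac n{n-1}\hat{\mathbf u}^b,\qquad \hat\Sigma:=\frac1n\sum_{i=1}^n(\hat\psi_i-\hat{\mathbf u}^b)(\hat\psi_i-\hat{\mathbf u}^b)^\top.$$

These are the estimators in Proposition 6 of JSG, whose matrix $\Gamma$ has columns $\hat\psi_i-\hat{\mathbf u}^b$. For a regularizer $\gamma_n>0$, the statistic and its population value are

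$$\hat\lambda_n:=n\,\hat{\mathbf u}^\top(\hat\Sigma+\gamma_n\mathbf I)^{-1}\hat{\mathbf u},\qquad \lambda_n:=n\,\mathbf u^\top\Sigma^{-1}\mathbf u.$$

Nothing is lost by excluding $\gamma_n=0$, for which the bound of JSG is negative.

**Assumption A.** The kernels and locations range over classes $\mathcal K,\mathcal L,\mathcal V$ on which $|k|\le B_k<\infty$, $|l|\le B_l<\infty$, and $\tilde c:=\sup_{k,l,V_J}\|\Sigma^{-1}\|_F<\infty$.

### 2.2 Lower Bounds on the Test Power

Let $B:=B_kB_l$, and let $B^*>0$. The constants of JSG are

$$c_1:=4B^2J\sqrt J\tilde c,\qquad c_2:=4B\sqrt J\tilde c,\qquad c_3:=4B^2J\tilde c^2,$$

$$\xi_1:=\frac1{9c_1^2J^2B^*},\qquad \xi_2:=72c_2^2JB^2,\qquad \xi_3:=8c_1B^2J,\qquad \xi_4:=2^8B^4J^2c_1^2.$$

For a threshold $r$, their bound is

$$L(\lambda_n):=1-62e^{-\xi_1\gamma_n^2(\lambda_n-r)^2/n}-2e^{-\lfloor n/2\rfloor(\lambda_n-r)^2/[\xi_2n^2]}-2e^{-b^2/[\xi_4n^2(n-1)]},$$

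where

$$b:=(\lambda_n-r)\gamma_n(n-1)/3-\xi_3n-c_3\gamma_n^2n(n-1).$$

JSG obtain the last term from a tail inequality at a deviation proportional to $b$. This step requires $b\ge0$, although their statement does not say so, and Section 3 shows that the bound can fail when $b<0$. We therefore write $L_+$ for $L$ with $b$ replaced by $[b]_+:=\max(b,0)$. The two functions agree whenever $b\ge0$.

**Theorem 1** (The power bound; JSG, Theorem 7). *Let Assumption A hold. For all $k\in\mathcal K$, $l\in\mathcal L$, $V_J\in\mathcal V$ and $\lambda_n\ge r$,*

$$\mathbb P(\hat\lambda_n\ge r)\ge L_+(\lambda_n).$$

*Moreover, for every fixed $n$, the function $L_+$ is increasing on $[r,\infty)$.*

The theorem holds for every $B^*>0$, including the value $B^*=2$ that JSG give for Gaussian kernels. For fixed $r$ and $\mathbf u\ne\mathbf 0$, we have $b>0$ for all large $n$ if $\gamma_n\to0$ and $n\gamma_n\to\infty$.

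We deduce Theorem 1 from a stronger inequality. Both are proved in Appendix A.

**Proposition 2** (A single exponential term). *Let Assumption A hold, and put $\kappa:=B^2J\tilde c$. If $r\ge0$ and $\Delta:=(1-\tilde c\gamma_n)\lambda_n-r>0$, then*

$$\mathbb P(\hat\lambda_n<r)\le2\exp\left(-\frac{\Delta^2}{2^{18}\kappa^3\lambda_n}\right).$$

**Consistency and Parameter Tuning.** If $\tilde c\gamma_n\le1/4$ and $0<r\le\lambda_n/4$, Proposition 2 bounds the type-II error by $2\exp(-\lambda_n/(2^{20}\kappa^3))$. The power therefore tends to one whenever $\mathbf u\neq\mathbf 0$ and $\gamma_n\to0$. The bound also supports maximizing $\lambda_n$ when the regularizer is very small, as it is in practice. By comparison, $L$ is positive only when $\lambda_n$ is at least of order $\sqrt n/\gamma_n$.

## 3 The Sign Condition

This section is not needed for Theorem 1. It examines when the inequality holds with $L$ itself, regardless of the sign of $b$. The statement in JSG requires of $B^*$ only that it depend on $B_k$ and $B_l$ alone.

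**Proposition 3** (Dropping the positive part). *In the setting of Theorem 1, take $B^*\ge2^{11}B^4$. Then $\mathbb P(\hat\lambda_n\ge r)\ge L(\lambda_n)$ if either*

1. *$r\le(1-2\tilde c\gamma_n)\lambda_n$, or*
2. *$n\gamma_n^4\le144J^3B^*/\tilde c^2$.*

Appendix B contains the proof. Thus the inequality as printed in JSG is true for all $r\le\lambda_n$ when $\gamma_n$ is below an explicit multiple of $n^{-1/4}$. The following example shows that this order cannot be increased.

**A Toy Problem.** Let $X=Y$ be Bernoulli with mean $1/4$. Take singleton classes, with $k=l$ Gaussian, $J=1$ and $v_1=w_1=1$. Then $\psi$ is a positive multiple of $(X-1/4)^2$, so $u>0$, $\Sigma>0$ and $\tilde c=1/\Sigma$. Suppose that $\gamma_n\to0$ and $n\gamma_n^4\to\infty$. Put $s:=u^2/\Sigma$ and $r:=(1-\tilde c\gamma_n/2)\lambda_n$.

Both $\hat u^b$ and $\hat\Sigma$ are polynomials in sample means of bounded variables, so they estimate $u$ and $\Sigma$ with error $O_P(n^{-1/2})$. Hence

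$$\hat\lambda_n/n=\frac{s}{1+\tilde c\gamma_n}+O_P(n^{-1/2})=(1-\tilde c\gamma_n)s+o_P(\gamma_n),$$

and $\mathbb P(\hat\lambda_n\ge r)\to0$.

On the other hand, $\lambda_n-r=ns\tilde c\gamma_n/2$, and $s\le\tilde c$ gives $b\le-3\tilde c^2\gamma_n^2n(n-1)$. The three exponents in $L$ thus have magnitudes at least of order $n\gamma_n^4$, $n\gamma_n^2$ and $n\gamma_n^4$. So $L(\lambda_n)\to1$ for every fixed $B^*$, and the inequality with $L$ fails for all large $n$. Monotonicity of $L$ on $[r,\infty)$ fails too, since $L$ is negative at the larger argument where $b=0$.

---

# Supplementary Material

## A Proof of Theorem 1

**Overview of the proof.** Section A.2 proves Proposition 2, using McDiarmid's inequality (Lemma 4) as its only external result. Section A.3 checks that the resulting error probability is at most the last exponential term of $L_+$.

### A.1 Notation

Write

$$\mathbf a:=\Sigma^{-1}\mathbf u,\qquad s:=\lambda_n/n,\qquad g:=\tilde c\gamma_n,\qquad A:=\sqrt{\kappa s}.$$

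The eigenvalues of $\Sigma^{-1}$ are at most $\tilde c$, so

$$\mathbf a^\top\mathbf u=\mathbf a^\top\Sigma\mathbf a=s,\qquad \|\mathbf a\|^2\le\tilde cs.\tag{1}$$

By Cauchy–Schwarz, $|u_j|\le B$, and hence $s\le\tilde c\|\mathbf u\|^2\le\kappa$. Also, $1/\tilde c\le\Sigma_{11}\le(2B_k)^2\operatorname{var}[l(\mathbf y,\mathbf w_1)]\le4B^2$. Therefore

$$s\le A\le\kappa,\qquad \kappa\ge1/4.\tag{2}$$

### A.2 Proof of Proposition 2

**Completing the square.** For a positive definite matrix $\mathbf C$ and any vector $\mathbf m$, expanding $(\mathbf m-\mathbf C\mathbf a)^\top\mathbf C^{-1}(\mathbf m-\mathbf C\mathbf a)\ge0$ gives

$$\mathbf m^\top\mathbf C^{-1}\mathbf m\ge2\mathbf a^\top\mathbf m-\mathbf a^\top\mathbf C\mathbf a.$$

Take $\mathbf C=\hat\Sigma+\gamma_n\mathbf I$ and $\mathbf m=\hat{\mathbf u}^b=\frac{n-1}n\hat{\mathbf u}$, so that the left side is at most $\hat\lambda_n/n$. The numbers $W_i:=\mathbf a^\top\hat\psi_i$ have empirical mean $\mathbf a^\top\hat{\mathbf u}^b$. Their empirical variance is $\mathbf a^\top\hat\Sigma\mathbf a$, which is at most their mean squared distance from $s$. Since $\gamma_n\|\mathbf a\|^2\le gs$, we obtain

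$$\hat\lambda_n/n\ge T-gs,\qquad T:=\frac1n\sum_{i=1}^n\big[2W_i-(W_i-s)^2\big].\tag{3}$$

**Writing $T$ as a V-statistic.** Put $f:=\mathbf a^\top\phi$, so that $W_i=n^{-2}\sum_{p,q}f(\mathbf z_i,\mathbf z_p,\mathbf z_q)$. Then $T$ is the average of $H(\mathbf z_{i_1},\dots,\mathbf z_{i_5})$ over all $n^5$ index tuples, where

$$H(\mathbf z_1,\dots,\mathbf z_5):=2f(\mathbf z_1,\mathbf z_2,\mathbf z_3)-\big(f(\mathbf z_1,\mathbf z_2,\mathbf z_3)-s\big)\big(f(\mathbf z_1,\mathbf z_4,\mathbf z_5)-s\big).$$

For five independent arguments, the two bracketed factors are independent given $\mathbf z_1$, each with conditional mean $\mathbf a^\top(\psi(\mathbf z_1)-\mathbf u)$. By (1),

$$\mathbb EH=2\mathbf a^\top\mathbf u-\mathbf a^\top\Sigma\mathbf a=s.$$

Moreover, $|f|\le4B\sqrt J\|\mathbf a\|\le4A$, so (2) gives

$$|H|\le8A+25A^2\le57\kappa A=:M.$$

**Bounding the lower tail of $T$.** The fraction of tuples with a repeated index is at most $\binom52/n$. Hence $\mathbb ET\ge s-20M/n$. The fraction of tuples containing a given index is at most $5/n$. Hence changing one observation changes $T$ by at most $10M/n$.

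Let $t:=\Delta/n$, so that $0<t\le s\le M/8$. By (3), the event $\hat\lambda_n<r$ implies $T<s-t$. Lemma 4 now gives

$$\mathbb P(\hat\lambda_n<r)\le\exp\left(-\frac{n[t-20M/n]_+^2}{50M^2}\right)\overset{(a)}{\le}\exp\left(\frac{4t}{5M}-\frac{nt^2}{50M^2}\right)\le2\exp\left(-\frac{nt^2}{50M^2}\right),$$

where (a) uses $[p-q]_+^2\ge p^2-2pq$ for $p,q\ge0$. Finally, $nt^2/M^2=\Delta^2/(57^2\kappa^3\lambda_n)$, and $50\cdot57^2<2^{18}$. ∎

### A.3 Recovering the Original Constants

If $r\le0$, the power is one. If $b\le0$, then $L_+(\lambda_n)<0$. So assume that $r>0$ and $b>0$. Dropping the $\xi_3$ term and substituting $c_3=4\kappa\tilde c$ gives

$$0<b\le\frac{\gamma_n(n-1)}3\,(\lambda_n-r-12g\kappa n).$$

Since $\lambda_n\le\kappa n$, this forces $g<1/12$, and the last factor is at most $\lambda_n-r-g\lambda_n=\Delta$. In particular, $\Delta>0$. Substituting $\xi_4=2^{12}J\kappa^4/\tilde c^2$, we find

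$$\frac{b^2}{\xi_4n^2(n-1)}\le\frac{g^2\Delta^2}{9\cdot2^{12}J\kappa^4n}\le\frac{\Delta^2}{2^{18}\kappa^3\lambda_n}.$$

By Proposition 2,

$$\mathbb P(\hat\lambda_n\ge r)\ge1-2e^{-b^2/[\xi_4n^2(n-1)]}\ge L_+(\lambda_n).$$

Monotonicity holds because, for $\lambda_n\ge r$, the quantity $(\lambda_n-r)^2$ is increasing in $\lambda_n$ and $[b]_+^2$ is nondecreasing. ∎

## B Proof of Proposition 3

We may again assume $r>0$. Note that $\xi_1=1/(144J^3\kappa^2B^*)$ and $\gamma_n=gB^2J/\kappa$.

Under condition 1, we have $g<1/2$ and $\Delta\ge(\lambda_n-r)/2\ge g(\lambda_n-r)>0$. Thus

$$\frac{\xi_1\gamma_n^2(\lambda_n-r)^2}{n}=\frac{B^4g^2(\lambda_n-r)^2}{144JB^*\kappa^4n}\le\frac{\Delta^2}{2^{18}\kappa^3\lambda_n}.$$

By Proposition 2, the type-II error is at most the first exponential term of $L$.

If condition 2 holds and condition 1 does not, then $0\le\lambda_n-r<2g\kappa n$, and

$$\frac{\xi_1\gamma_n^2(\lambda_n-r)^2}{n}\le\frac{n\tilde c^2\gamma_n^4}{36J^3B^*}\le4.$$

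In this case $L(\lambda_n)\le1-62e^{-4}<0$, and the inequality is trivial. ∎

## C External Lemma

**Lemma 4** (Bounded differences; McDiarmid, 1989). *Let $T$ be a measurable real function of $n$ independent random variables. Suppose that changing any one argument changes $T$ by at most $c>0$. Then, for every $\epsilon\in\mathbb R$,*

$$\mathbb P(T<\mathbb ET-\epsilon)\le\exp\left(-\frac{2[\epsilon]_+^2}{nc^2}\right).$$
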